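# Privately Learning Half-spaces with Sample Complexity Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Chen and Tsai (2024) state that half-spaces over a finite grid $\mathcal X^d$ can be learned privately from $\tilde O(d\cdot\log^*|\mathcal X|)$ examples. Their algorithm was later shown not to be private, and the best established bounds with a $\log^*$ dependence grow as $d^{2.5}$. We give a short, self-contained proof of the bound $\tilde O(d\cdot\log\log|\mathcal X|)$. This yields the stated result, up to logarithmic factors, when the coordinates have quasi-polynomially many bits in $d$. **It does not yield it for arbitrarily large grids.** The learner is a single draw from the exponential mechanism, with a base measure built from Lewis weights.

**Keywords:** Differential Privacy, Sample Complexity, Half-spaces, Exponential Mechanism, Lewis Weights

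## 1. Introduction

A classifier trained on personal records can reveal those records. Differential privacy (Dwork et al., 2006) limits this risk, and private learning (Kasiviswanathan et al., 2011) asks how many additional examples the protection costs. For half-spaces in $d$ dimensions, which need $\Theta(d)$ examples without privacy, the answer is not known.

The main theorem of Huang et al. (2024), in the form of their Corollary 22, asserts that
$$O\Big(\frac{d\,\log^*|\mathcal X|}{\alpha\epsilon}\,\log^2\frac{d\log^*|\mathcal X|}{\beta\delta}\Big)$$
examples suffice. Nissim et al. (2025, Appendix C) showed that the algorithm behind it is not differentially private, and we know of no valid proof. We prove the following.

**Main result: (informal)** Half-spaces over $\mathcal X^d$ have a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-empirical learner with sample complexity $\tilde O\big(d\cdot\log\log|\mathcal X|/(\alpha\epsilon)\big)$.

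This falls short of the asserted theorem in two ways. It has $\log\log|\mathcal X|$ in place of $\log^*|\mathcal X|$, and its hidden logarithmic factors are larger (see Corollary 12). It does give $\tilde O(d\cdot\log^*|\mathcal X|)$ whenever $\log\log|\mathcal X|\le\operatorname{polylog}(d)$. To our knowledge, no bound nearly linear in $d$ had been proved before, even on the Boolean cube. The proof uses only elementary linear algebra and integration. It needs no threshold learner and no composition theorem.

### 1.1. Related Work

The generic learner of Kasiviswanathan et al. (2011) uses $O(\log|\mathcal C|)$ examples for a finite class $\mathcal C$. For half-spaces this is $O(d^2\log|\mathcal X|)$.

#### 1.1.1. Privately Learning Thresholds

For $d=1$, the work of Beimel et al. (2013), Bun et al. (2015) and Kaplan et al. (2020a) led to the bound $\tilde O(\log^*|\mathcal X|)$ of Cohen et al. (2023). These algorithms first choose a scale and then a location that many examples support. Our base measure is a continuous, $d$-dimensional analogue of one such step.

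#### 1.1.2. Privately Learning Half-spaces

Beimel et al. (2019) and Kaplan et al. (2020b) obtained bounds of $\tilde O(d^{4.5})$ and $\tilde O(d^{2.5})$ respectively, each multiplied by $2^{O(\log^*|\mathcal X|)}$. Nissim et al. (2025) obtained $\tilde O(d^{5.5}\log^*|\mathcal X|)$. The closest earlier result is that of Karni and Tsfadia (2026):
$$\tilde O\Big(\min\big\{d^{2.5}\log^*|\mathcal X|,\ d^{2.5}+d^{1.5}2^{\log^*|\mathcal X|}\big\}\Big).$$
All of these learners fix one coordinate at a time. The last combines a private one-dimensional optimizer with relabeling, subsampling and advanced composition. Up to logarithms, our bound is smaller whenever $\log\log|\mathcal X|\ll d^{1.5}$. For small $\delta$, proper learners need $\Omega(d\log^*|\mathcal X|)$ examples (Bun et al., 2015).

### 1.2. Other Related Works

Our learner is a variant of the exponential mechanism of McSherry and Talwar (2007). Closest in spirit is the structural exponential mechanism of Moran and Yan (2026). There the candidates depend on the data, and a bonus ensures that a candidate created by one example is outweighed by a related stable candidate. We follow that principle in a continuous setting.

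Lewis weights are due to Lewis (1978); see also Cohen and Peng (2015). Reweighting rows to cap their leverage scores appears in Cohen et al. (2015), and small leverage scores are used for private estimation by Brown et al. (2023). Slowly varying ellipsoids and their volumes are familiar from interior-point methods (Vaidya, 1996; Lee and Sidford, 2019). The iteration over nearby levels in Lemma 10 is in the style of De Giorgi's method. We prove every property that we use.

### 1.3. Organization

Section 2 gives definitions and four facts about leverage scores. Section 3 presents and analyzes the learner. Section 4 describes what remains open.

## 2. Preliminaries

We write $\|w\|$ for the Euclidean norm, $\|w\|_G=(w^\top Gw)^{1/2}$ and $s_+=\max(s,0)$. Vectors are compared coordinatewise, and $\preceq$ is the positive semidefinite order. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/(\alpha\beta\epsilon\delta)$.

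Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, with $\omega_0=1$. This ball contains a cone of height one over its equator, so $\omega_{k-1}\le k\,\omega_k$. Also, $\int_{\mathbb R^d}e^{-\|w\|}dw=d!\,\omega_d$.

### 2.1. Private Learning

**Definition 1 (Differential Privacy, Dwork et al. (2006))** *An algorithm $A$ is $(\epsilon,\delta)$-differentially private if*
$$\Pr[A(S)\in\mathcal E]\le e^\epsilon\Pr[A(S')\in\mathcal E]+\delta$$
*for every event $\mathcal E$ and all samples $S,S'$ of size $n$ that differ in one entry.*

**Definition 2 (Empirical Learning)** *Let $error_S(h)$ be the fraction of examples in $S$ that $h$ misclassifies. An algorithm is an $(\alpha,\beta)$-empirical learner for a class if, on every sample $S$ of size $n$ labeled by a member of the class, its output $h$ satisfies $error_S(h)\le\alpha$ with probability at least $1-\beta$. It is proper if $h$ belongs to the class.*

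### 2.2. Leverage Scores

Fix unit vectors $a_1,\dots,a_n\in\mathbb R^d$ and a number $\rho>0$. For weights $u\in[0,\infty)^n$, define
$$H_u=\rho I+\sum_i u_i\,a_ia_i^\top,\qquad \lambda_i(u)=u_i\,a_i^\top H_u^{-1}a_i .$$
The number $\lambda_i(u)$ is the *leverage score* of $a_i$.

**Lemma 3**

1. *We have $\lambda_i(u)<1$. The matrix $H_u-u_ia_ia_i^\top$ is at least $(1-\lambda_i(u))H_u$ and has determinant $(1-\lambda_i(u))\det H_u$.*
2. *If $u\le u'$ and $u_i=u_i'$, then $\lambda_i(u')\le\lambda_i(u)$. If $0<c\le1$, then $\lambda_i(cu)\le\lambda_i(u)$.*
3. *The sum $\sum_i\lambda_i(u)$ is at most $d$ and is nondecreasing in $u$.*
4. *For positive weights $u$ and $u'$,*
$$\ln\det H_u\le\ln\det H_{u'}+\sum_i\lambda_i(u)\ln(u_i/u_i').$$

**Proof** The matrix in (1) is positive definite. Conjugating it by $H_u^{-1/2}$ gives the identity minus a matrix of rank at most one and trace $\lambda_i(u)$, which proves (1). Part (2) follows from $H_{u'}\succeq H_u$ and $H_{cu}\succeq cH_u$. Part (3) follows from $\sum_i\lambda_i(u)=d-\rho\operatorname{tr}H_u^{-1}$.

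By the Cauchy–Binet formula, $\det H_u$ is a polynomial in $u$ with nonnegative coefficients. Hence $\ln\det H_u$ is convex in the variables $\ln u_i$. Its partial derivatives in these variables are the $\lambda_i(u)$, and (4) is the tangent inequality at $u$. ■

## 3. Privately Learning Half-spaces

Like Kaplan et al. (2020b), we regard each example as a linear constraint on the unknown normal vector. Until Corollary 12, a sample is a sequence $S=(a_1,\dots,a_n)$ of unit vectors in $\mathbb R^d$, and we seek $w$ with $\langle a_i,w\rangle>0$ for most $i$.

Fix a margin $\tau\in(0,1]$ and define a quality function by
$$\sigma_i(w)=\max\{\tau,|\langle a_i,w\rangle|\},\qquad q(S,w)=\sum_i\frac{\langle a_i,w\rangle_+}{\sigma_i(w)} .$$
Each summand lies in $[0,1]$. It equals $0$ if $\langle a_i,w\rangle\le0$ and equals $1$ if $\langle a_i,w\rangle\ge\tau$.

For $\epsilon,\delta\in(0,1)$, we use the parameters
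$$L=2+2\ln\frac1\tau,\qquad M=\Big(\frac{80n^4L}{\delta}\Big)^2,\qquad J=\Big\lceil\log_2\frac{n^2}{\delta}\Big\rceil,\qquad K=16J^2\ln M,$$
$$\theta_0=\frac{\epsilon}{10K},\qquad \rho=\theta_0^{-(K+1)},\qquad \kappa=\frac{\theta_0\ln M}{2}=\frac{\epsilon}{320J^2}.$$
We assume throughout that $n\ge\max\{d,1/\theta_0\}$. In particular, $K\ge16$ and $n\ge160$.

**Definition 4 (Feasible Weights)** *For $\theta\in[\theta_0,1]$, weights $u$ are $\theta$-feasible at $w$ if, for every $i$,*
$$\lambda_i(u)\le\theta\qquad\text{and}\qquad u_i\,\sigma_i(w)^2\,\lambda_i(u)^K\le1 .$$

**Lemma 5** *There is a coordinatewise largest $\theta$-feasible vector $u^\theta(w)$. For each $i$, it satisfies at least one of the two inequalities with equality. In particular, its entries are positive.*

**Proof** The feasible set is closed and contains $0$. It is also bounded. Indeed, if the largest weight $u_i$ is at least $\rho$, then $H_u\preceq(n+1)u_iI$, so $\lambda_i(u)\ge1/(n+1)$ and $u_i\le(n+1)^K/\tau^2$.

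By Lemma 3(2), the coordinatewise maximum of two feasible vectors is feasible. A feasible vector that maximizes $\sum_iu_i$ therefore dominates all others. If both inequalities were strict at $i$, we could increase $u_i$ slightly, and by Lemma 3(2) no other constraint would fail. ■

From now on, write $u=u^1(w)$ and $\lambda_i=\lambda_i(u)$. Since $\lambda_i<1$, Lemma 5 gives
$$u_i=\sigma_i^{-2}\lambda_i^{-K}.\tag{1}$$
Thus the $\lambda_i$ are regularized $\ell_p$ Lewis weights of the vectors $a_i/\sigma_i$, for $p=2/(K+1)$. The learner is as follows.

> **Algorithm 1:** $A_{Lewis}(\epsilon,\delta,\tau,S)$
>
> **Input:** $\epsilon,\delta\in(0,1)$, $\tau\in(0,1]$, unit vectors $S=(a_1,\dots,a_n)$
>
> Draw $w\in\mathbb R^d$ with density proportional to
> $$f_S(w)=\sqrt{\det H_{u^1(w)}}\;\exp\big(\kappa\,q(S,w)-\|w\|\big);$$
> **return** $w$

We write $Z_S=\int f_S$. Lemmas 7 and 9 show that $f_S$ is continuous and that $Z_S$ is finite.

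### 3.1. An Example In Two Dimensions

This example is motivation only and is not used in the proofs. Let $S$ consist of $k$ copies of $e_2$ and $n-k$ copies of $e_1$. Then $H_u$ is diagonal. Within a factor $K+2$, its second diagonal entry is
$$\max\big\{\theta_0^{-(K+1)},\ k^{K+1}/\max(\tau,|w_2|)^2\big\}.$$
The square root of the second term gives equal mass to every scale of $w_2$ between $\tau$ and $1$. This is how the learner finds very thin regions.

That term also reveals the direction $e_2$. However, its mass relative to the first term is of order $(k\theta_0)^{(K+1)/2}L$, which is negligible until $k$ is about $1/\theta_0$. By then, one more copy of $e_2$ changes it by a factor of only $(1+1/k)^{(K+1)/2}=e^{O(\epsilon)}$.

### 3.2. Learning Half-spaces In High Dimensions

The privacy proof has two parts. An example with small leverage has little effect on the density (Lemma 6). With high probability, every example has small leverage at the output (Lemma 10).

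**Lemma 6** *Let $S^-$ be $S$ with $a_j$ deleted, and define $f_{S^-}$ with the same parameters. Then $f_{S^-}\le f_S$ everywhere, and $f_S\le e^{\epsilon/2}f_{S^-}$ wherever $\lambda_j\le4\theta_0$.*

**Proof** Take $j=n$, and let $u^-$ and $\lambda^-$ be the weights and scores for $S^-$. The vector $(u^-,0)$ is $1$-feasible for $S$, so $(u^-,0)\le u$. Since also $q(S^-,w)\le q(S,w)$, the first claim follows.

Let $\bar u=(u_1,\dots,u_{n-1})$. By Lemma 3(1), $\lambda_i(\bar u)\le\lambda_i/(1-\lambda_n)$. By (1),
$$0\le\ln(u_i/u_i^-)=K\ln(\lambda_i^-/\lambda_i)\le K(\lambda_i^--\lambda_i)/\lambda_i .$$
Parts (4) and (3) of Lemma 3 now give
$$\ln\frac{\det H_{\bar u}}{\det H_{u^-}}\le\frac{K}{1-\lambda_n}\sum_{i<n}(\lambda_i^--\lambda_i)\le\frac{K\lambda_n}{1-\lambda_n}.$$
Moreover, $\ln(\det H_u/\det H_{\bar u})=-\ln(1-\lambda_n)\le\lambda_n/(1-\lambda_n)$. If $\lambda_n\le4\theta_0\le1/2$, then
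$$\ln\frac{f_S}{f_{S^-}}\le\frac{(K+1)\lambda_n}{2(1-\lambda_n)}+\kappa\le4(K+1)\theta_0+\kappa\le5K\theta_0=\frac\epsilon2 .\qquad■$$

To show that large scores are rare, we compare $f_S$ with a version in which they are capped. For $\theta\in[\theta_0,1]$, put $v=u^\theta(w)$ and define
$$\mu_i=\lambda_i(v),\qquad C_\theta=\{i:\mu_i=\theta\},\qquad G_\theta=\theta^{K+1}H_v,$$
$$r_i=\|a_i\|_{G_\theta^{-1}},\qquad \hat\sigma_i=\max\{\sigma_i,r_i\}.$$
All of these depend on $w$. Since $v_ir_i^2\mu_i^K=(\mu_i/\theta)^{K+1}$, Lemma 5 gives
$$v_i\,\hat\sigma_i^2\,\mu_i^K=1\ \text{ for all }i,\qquad \hat\sigma_i=\sigma_i\ \text{ for }i\notin C_\theta.\tag{2}$$
The capped version of $f_S$ is
$$g_\theta(w)=\sqrt{\det H_v}\;\exp\Big(\kappa\sum_i\frac{\langle a_i,w\rangle_+}{\hat\sigma_i}-\|w\|\Big).$$
The vector $v$ is $1$-feasible, so $v\le u$ and $g_\theta\le f_S$. For $\theta=1$ we have $g_1=f_S$ and $G_1=H_u$.

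Let $\eta=1/(10n)$. Consider a continuous matrix function $G(w)\succeq I$ and a continuous function $g(w)>0$. We call the pair $(G,g)$ *slowly varying* if every $z$ in the ellipsoid $E_w=\{z:\|z-w\|_{G(w)}\le\eta\}$ satisfies
$$(1+\eta)^{-2}G(w)\preceq G(z)\preceq(1-\eta)^{-2}G(w)\qquad\text{and}\qquad g(w)\le e\cdot g(z).$$
The pair $(I,e^{-\|w\|})$ is one example.

**Lemma 7** *For every $\theta\in[\theta_0,1]$, the pair $(G_\theta,g_\theta)$ is slowly varying.*

**Proof** Write $G=G_\theta$. The choice of $\rho$ gives $G\succeq I$. Take any $w$ and $z$, and let $t=\|z-w\|_{G(w)}$. Quantities without an argument are evaluated at $w$.

By Cauchy–Schwarz, $|\langle a_i,z-w\rangle|\le tr_i$, so $\sigma_i(z)\le(1+t)\hat\sigma_i$. By (2) and Lemma 3(2), the vector $v/(1+t)^2$ is $\theta$-feasible at $z$. Hence
$$u^\theta(z)\ge(1+t)^{-2}u^\theta(w)\qquad\text{and}\qquad G(z)\succeq(1+t)^{-2}G(w).$$
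Exchanging the two points gives $G(w)\succeq(1+t')^{-2}G(z)$, where $t'=\|z-w\|_{G(z)}$. It follows that $t\ge t'/(1+t')$. For $t<1$ this means $1+t'\le1/(1-t)$, and so
$$u^\theta(z)\le(1-t)^{-2}u^\theta(w)\qquad\text{and}\qquad G(z)\preceq(1-t)^{-2}G(w).$$
In particular, $u^\theta$, $G$ and $g_\theta$ are continuous.

Now let $t\le\eta$ and move from $w$ to $z$. Both $\langle a_i,\cdot\rangle_+$ and $\hat\sigma_i$ change by at most $t\hat\sigma_i$. Their ratio always lies in $[0,1]$, so it changes by at most $2t$. The term $\frac12\ln\det H_v$ changes by at most $2dt$, and the Euclidean norm by at most $t$. Since $\kappa\le1$, the total change in $\ln g_\theta$ is at most $(2n+2d+1)\eta\le1$. ■

The next lemma says that a slowly varying measure puts little mass very close to the hyperplanes of the sample. Define
$$B(w)=\sum_i\frac{a_ia_i^\top}{\sigma_i(w)^2},\qquad R_G(w)=\sqrt{\frac{\det\big(G(w)+B(w)/M\big)}{\det G(w)}} .$$

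**Lemma 8** *If $(G,g)$ is slowly varying, then $\int g\,R_G\le(1+\delta/n)\int g$.*

**Proof** For $T\subseteq\{1,\dots,n\}$, let $V_T(w)$ be the square root of the Gram determinant $\det\big(a_i^\top G(w)^{-1}a_j\big)_{i,j\in T}$. Let $P_T(w)=\prod_{i\in T}\sigma_i(w)^{-1}$. Sylvester's determinant identity and expansion in principal minors give $R_G^2=\sum_TM^{-|T|}V_T^2P_T^2$. Therefore
$$R_G\le1+\sum_{T\ne\emptyset}M^{-|T|/2}\,V_TP_T .\tag{3}$$
Fix $T$ of size $k\ge1$. We may assume that its vectors are linearly independent, since otherwise $V_T=0$.

Let $E_z^+=\{w:\|w-z\|_{G(z)}\le\eta/(1-\eta)\}$. If $z\in E_w$, then slow variation gives
$$w\in E_z^+,\qquad V_T(w)\le(1-\eta)^{-d}V_T(z),\qquad \operatorname{vol}E_z^+\le\Big(\frac{1+\eta}{1-\eta}\Big)^d\operatorname{vol}E_w .$$
Since $d\eta\le1/10$, we have $e(1+\eta)^d(1-\eta)^{-2d}\le4$. Insert $1=\int_{E_w}dz/\operatorname{vol}E_w$ and exchange the integrals to get
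$$\int g\,V_TP_T\,dw\le4\int g(z)\,V_T(z)\;\mathbb E_{w\sim E_z^+}[P_T(w)]\,dz,\tag{4}$$
where $w$ is uniform on $E_z^+$.

For such $w$, the vector $G(z)^{1/2}(w-z)$ is uniform on a ball whose radius lies in $[\eta,1]$. The largest sections of a ball are the central ones. Hence $(\langle a_i,w\rangle)_{i\in T}$ has density at most
$$\frac{\omega_{d-k}}{\omega_d\,\eta^k\,V_T(z)}\le\frac{(d/\eta)^k}{V_T(z)} .$$
Since $G(z)\succeq I$, each of its coordinates ranges over an interval of length at most $2$. The integral of $1/\max\{\tau,|s|\}$ over such an interval is at most $L$. So the right side of (4) is at most $4(dL/\eta)^k\int g$.

There are at most $n^k$ sets of size $k$, and $ndL/(\eta\sqrt M)\le\delta/(8n)$. The sum in (3) therefore contributes at most
$$4\sum_{k\ge1}\Big(\frac{\delta}{8n}\Big)^k\int g\le\frac\delta n\int g .\qquad■$$

These two lemmas already give accuracy.

**Lemma 9** *The integral $Z_S$ is finite. For every $\beta\in(0,1)$ and every $w^*$ with $\|w^*\|\le1$, the output $w$ of Algorithm 1 satisfies, with probability at least $1-\beta$,*
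$$q(S,w)\ge q(S,w^*)-\Delta,\qquad\text{where }\ \Delta=\frac{2dK\ln n+\ln(1/\beta)}{\kappa}.$$

**Proof** Apply Lemma 3(4) with $u_i'=\sigma_i^{-2}$. Using (1) and $\lambda\ln(1/\lambda)\le\lambda\ln n+1/n$, we obtain
$$\det H_u\le(en)^{Kd}\det(\rho I+B)\le\big(\rho M(en)^K\big)^d\det(I+B/M).$$
Lemma 8 for the pair $(I,e^{-\|w\|})$ gives
$$\int\sqrt{\det H_u}\;e^{-\|w\|}dw\le2\,d!\,\omega_d\big(\rho M(en)^K\big)^{d/2}.$$
As $q\le n$, it follows that $Z_S$ is finite. On the other hand, Lemma 7 with $\theta=1$ gives
$$Z_S\ge e^{-1}f_S(w^*)\operatorname{vol}E_{w^*}\ge e^{-2}\,\omega_d\,\eta^d\,e^{\kappa q(S,w^*)},$$
because the determinant in $f_S(w^*)$ cancels the one in the volume. The failure probability is thus at most
$$2e^2(10n^2)^d\big(\rho M(en)^K\big)^{d/2}e^{-\kappa\Delta}\le n^{2dK}e^{-\kappa\Delta}=\beta .$$
Here we used $\rho\le n^{K+1}$, $M\le e^K$, $K\ge16$ and $n\ge160$. ■

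We come to the main step. Imposing a cap raises the density where some scores exceed the cap by a definite amount. This forces the expected leverage above a level to decay geometrically as the level rises.

**Lemma 10** *With probability at least $1-\delta/2$, all scores at the output $w$ of Algorithm 1 satisfy $\lambda_i\le4\theta_0$.*

**Proof** Let $m_\theta(w)=\sum_{i\in C_\theta}\lambda_i$, which lies in $[0,d]$. For $i\notin C_\theta$, equations (1) and (2) give $u_i\lambda_i^K=v_i\mu_i^K$, so $\lambda_i\le\mu_i$. On the other hand, $\sum_i\lambda_i\ge\sum_i\mu_i$ by Lemma 3(3). Hence
$$m_\theta\ge\theta\,|C_\theta|,\qquad\text{and}\qquad\lambda_i\le\theta\ \text{ for }i\notin C_\theta.\tag{5}$$

Put $\theta_j=\theta_0(1+j/J)^2$ for $0\le j\le J$. Fix $j<J$ and write $\theta=\theta_j$ and $\theta'=\theta_{j+1}$, so that $1-\sqrt{\theta/\theta'}\ge1/(2J)$. The symbols $v$ and $\mu$ refer to the level $\theta$.

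Define $u_i'=v_i$ for $i\notin C_\theta$, and $u_i'=(M\sigma_i^2\theta^K)^{-1}$ for $i\in C_\theta$. Then $\theta^{K+1}H_{u'}\preceq G_\theta+B/M$, so $\det H_{u'}\le R_{G_\theta}^2\det H_v$. By (1) and (2), the ratio $u_i/u_i'$ equals $(\mu_i/\lambda_i)^K$ outside $C_\theta$ and $M(\mu_i/\lambda_i)^K$ on $C_\theta$. Lemma 3(4) yields
$$\ln\det H_u\le\ln\big(R_{G_\theta}^2\det H_v\big)+m_\theta\ln M-K\sum_i\lambda_i\ln\frac{\lambda_i}{\mu_i}.\tag{6}$$

We bound the last sum from below. The inequality $\ln x\ge2(1-x^{-1/2})$ gives
$$\lambda_i\ln(\lambda_i/\mu_i)\ge\lambda_i-\mu_i+(\sqrt{\lambda_i}-\sqrt{\mu_i})^2 .$$
By (5) at the level $\theta'$, we have $\sum_{i\in C_{\theta'}}\mu_i\le\theta|C_{\theta'}|\le(\theta/\theta')\,m_{\theta'}$. Using $\sum_i\lambda_i\ge\sum_i\mu_i$ and then the Euclidean triangle inequality, we get
$$\sum_i\lambda_i\ln\frac{\lambda_i}{\mu_i}\ge\sum_{i\in C_{\theta'}}(\sqrt{\lambda_i}-\sqrt{\mu_i})^2\ge\big(1-\sqrt{\theta/\theta'}\big)^2m_{\theta'}\ge\frac{m_{\theta'}}{4J^2}.\tag{7}$$

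The exponents in $f_S$ and $g_\theta$ differ only in the terms with $i\in C_\theta$. By (5), they differ by at most $\kappa|C_\theta|\le\frac12m_\theta\ln M$. Combining this with (6), (7) and $K=16J^2\ln M$ gives the pointwise inequality
$$f_S\cdot M^{\,2m_{\theta'}-m_\theta}\le g_\theta\,R_{G_\theta}.$$
Integrate it, using Lemmas 7 and 8 and $g_\theta\le f_S$. With expectations taken over the output of Algorithm 1, we obtain
$$\mathbb E\big[M^{\,2m_{\theta'}-m_\theta}\big]\le1+\delta/n .$$
Since $\ln M\ge1$, Jensen's inequality gives
$$2\,\mathbb E[m_{\theta_{j+1}}]\le\mathbb E[m_{\theta_j}]+\delta/n .$$
Iterating from $j=0$, we find $\mathbb E[m_{\theta_J}]\le2^{-J}d+\delta/n\le2\delta/n$.

Finally, $\theta_J=4\theta_0$. If some $\lambda_i$ exceeds $4\theta_0$, then (5) shows that $C_{\theta_J}$ is nonempty and that $m_{\theta_J}\ge4\theta_0\ge4/n$. By Markov's inequality, this has probability at most $\delta/2$. ■

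**Theorem 11** *Let $\epsilon,\delta,\beta\in(0,1)$, $\tau\in(0,1]$ and $n\ge\max\{d,10K/\epsilon\}$. Algorithm 1 is $(\epsilon,\delta)$-differentially private. On every sample $S$, with probability at least $1-\beta$, its output satisfies*
$$q(S,w)\ge\max_{\|w^*\|\le1}q(S,w^*)-\frac{320J^2}{\epsilon}\Big(2dK\ln n+\ln\frac1\beta\Big).$$

**Proof** Accuracy is Lemma 9. For privacy, let $S$ and $S'$ differ in one entry, let $S^-$ be their common part, and let $P$ and $P'$ be the two output distributions. By Lemmas 6 and 10, there is a set $\mathcal G$ with $P(\mathcal G)\ge1-\delta/2$ on which
$$f_S\le e^{\epsilon/2}f_{S^-}\le e^{\epsilon/2}f_{S'} .$$
Integrating the same statement with $S$ and $S'$ exchanged gives $(1-\delta/2)Z_{S'}\le e^{\epsilon/2}Z_S$. For every event $\mathcal E$, it follows that $(1-\delta/2)\,P(\mathcal E\cap\mathcal G)\le e^\epsilon P'(\mathcal E)$. Therefore
$$P(\mathcal E)\le P(\mathcal E\cap\mathcal G)+\delta/2\le e^\epsilon P'(\mathcal E)+\delta .\qquad■$$

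We now return to the grid $\mathcal X=\{x\in\mathbb Z:|x|\le X\}$, where $X\ge1$. A vector $w\in\mathbb R^{d+1}$ whose first $d$ coordinates are not all zero defines a half-space: $h_w(x)=1$ if $\langle w,(x,1)\rangle\ge0$, and $h_w(x)=-1$ otherwise.

**Corollary 12** *Let $\epsilon,\delta,\alpha,\beta\in(0,1)$, $\ell=\max\{1,\ln\ln|\mathcal X|\}$ and $\Lambda=\ln\frac{3d\ell}{\alpha\beta\epsilon\delta}$. There is an absolute constant $c_0$ such that, for every*
$$n\ge c_0\cdot\frac{d\,(\ell+\Lambda)\,\Lambda^5}{\alpha\epsilon},$$
*half-spaces over $\mathcal X^d$ have a proper $(\epsilon,\delta)$-differentially private $(\alpha,\beta)$-empirical learner with sample size $n$. On an arbitrary sample, with probability at least $1-\beta$, its empirical error exceeds that of the best half-space by at most $\alpha$.*

**Proof** Map each example $(x_i,y_i)$ to the nonzero integer vector $p_i=y_i(x_i,1)$. Run Algorithm 1 in dimension $d+1$ on the vectors $a_i=p_i/\|p_i\|$, with $\tau=((d+1)X)^{-(d+2)}$. Return $h_w$, which is a half-space almost surely.

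We first check the sample size. Write $n=t\,d(\ell+\Lambda)\Lambda^5/(\alpha\epsilon)$ with $t\ge c_0\ge3$. Both $J$ and $\ln n$ are $O(\Lambda\ln t)$, and $\ln M=O((\ell+\Lambda)\ln t)$. The loss in Theorem 11 is therefore $O(\alpha n\ln^6t/t)$, which is at most $\alpha n$ when $c_0$ is large. The loss exceeds both $d+1$ and $10K/\epsilon$, so the hypothesis of Theorem 11 holds too. In particular, the learner is private.

Let $T$ index the examples that a best half-space classifies correctly. Increasing its offset slightly and rescaling shows that the polyhedron $\{w:\langle p_i,w\rangle\ge1\text{ for all }i\in T\}$ is nonempty. Its intersection with some closed orthant is nonempty and hence has a vertex $w^\circ$. This vertex solves a nonsingular integer system whose entries have absolute value at most $X$. By Cramer's rule, each coordinate of $w^\circ$ has absolute value at most $(d+1)!\,X^{d+1}$.

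Since $\|p_i\|\le\sqrt{d+1}\,X$, the unit vector $w^*=w^\circ/\|w^\circ\|$ satisfies $\langle a_i,w^*\rangle\ge\tau$ for all $i\in T$. Thus $q(S,w^*)\ge|T|$. The half-space $h_w$ classifies at least $q(S,w)$ examples correctly. By Theorem 11, this number is at least $|T|-\alpha n$ with probability at least $1-\beta$. ■

## 4. Conclusion

One draw from an explicit density privately learns half-spaces over $\mathcal X^d$ from $\tilde O(d\cdot\log\log|\mathcal X|)$ examples. The dependence on $d$ is optimal up to logarithmic factors. The bound $\tilde O(d\cdot\log^*|\mathcal X|)$ stated by Huang et al. (2024) follows when $\log\log|\mathcal X|\le\operatorname{polylog}(d)$. We have not proved it for all grids, nor have we obtained their squared logarithmic factor.

The grid size enters the analysis only through $\ln L$, where $L$ is the integral in Lemma 8 and counts the scales between $\tau$ and $1$. In one dimension, $\log^*|\mathcal X|$ is reached by recursing on the scales. Whether this can be done in $d$ dimensions at nearly linear cost remains open. We also make no claim that the density can be sampled efficiently.
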